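\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Vhat}{\widehat V}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{Sharp Precision Thresholds for Index Selection\\ in DEIM and CUR Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DEIM and related methods choose the rows and columns of a CUR decomposition by inspecting $k$ singular vectors. We determine how many significand bits of these vectors are needed. To select exactly $k$ indices, $\frac12\log_2k+O(1)$ bits are necessary and sufficient. To select $ck$ indices, for any fixed $c>1$, the threshold drops to $\frac12\log_2\log k+O(1)$ bits. This drop is available only to randomized methods. For singular vectors rounded with unit roundoff $u$, we show that $\Theta(k/\varepsilon+u^2k\log k)$ rows and columns are necessary and sufficient for a CUR decomposition whose Frobenius error is within a factor $1+\varepsilon$ of that of the truncated SVD. None of these bounds depends on the dimensions of the matrix or on its singular values.
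\end{abstract}

\section{Introduction}

A CUR decomposition approximates $A\in\R^{m\times n}$ by a product in which $C$ consists of columns of $A$ and $R$ of rows of $A$. Many methods, including the Discrete Empirical Interpolation Method (DEIM) \cite{CS,SE}, choose the rows from the matrix $V\in\R^{m\times k}$ of leading left singular vectors, and the columns from the right singular vectors. The output of this step is only a list of integers, so it is a natural place to use low precision.

Thanasis and Carson \cite{TC} recently analyzed DEIM in floating point arithmetic. Their guarantee requires a significand of more than $k+\frac12\log_2m$ bits. Yet their experiments show almost no loss at $k=50$ with a three-bit significand. This leaves open how much precision index selection really requires, whichever algorithm is used.

Two answers follow from existing methods. A perturbation argument applied to a strong rank-revealing selection \cite{GE} shows that $O(\log m)$ bits suffice for $k$ indices. Leverage score sampling \cite{DMM} needs only rough row norms, hence $O(1)$ bits, but it uses about $k\log k$ indices. The methods that reach the optimal count $O(k)$ \cite{BSS,BDM,BW} assume that $V$ is known accurately.

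We prove upper and lower bounds for methods that see only a rounded copy $\Vhat$ of $V$, with $t$ significand bits and unit roundoff $u=2^{-t}$. Our results are the following.
\begin{itemize}
\item From $\Vhat$ alone, one can select $O(k+u^2k\log k)$ rows that, after weighting, are well conditioned \emph{for the unknown matrix $V$}. With $O(k/\varepsilon+u^2k\log k)$ rows and columns one obtains $\norm{A-CUR}_F\le(1+\varepsilon)\norm{A-A_k}_F$, where $A_k$ is the truncated SVD. There is no additive term $u\norm A$. Both counts are optimal.
\item With $k$ indices, or even $k+\sqrt k$, the required precision is $\frac12\log_2k+O(1)$ bits. With $ck$ indices, for fixed $c>1$, it is $\frac12\log_2\log k+O(1)$ bits. For all intermediate budgets we determine it within a factor of three, up to an additive constant.
\item Every deterministic method needs $\log_2k-O(1)$ bits to select $k$ indices, and $\frac12\log_2k-O(1)$ bits for any budget independent of $m$.
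\end{itemize}
The $\log\log k$ bound cannot come from treating $\Vhat$ as a small perturbation of $V$. At that precision, rounding can lower the rank of $V$ by a constant multiple of $k/\log k$.

Section~\ref{sec:bg} reviews earlier work and fixes the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:main} contains the main algorithm and the CUR bound, and Section~\ref{sec:small} treats budgets close to $k$. Section~\ref{sec:prec} converts these results into precision thresholds, and Section~\ref{sec:concl} concludes.

\section{Background and Preliminaries}\label{sec:bg}

\subsection{CUR Decompositions and Index Selection}

Let $V\in\R^{m\times k}$ have orthonormal columns. For a set $S$ of row indices, write $V_S=V(S,:)$ and define the \emph{amplification factor}
\[
\eta(V,S)=1/\sigma_k(V_S),
\]
which is infinite if $\operatorname{rank}V_S<k$. Let $A_k=V\Sigma W^T$, $R=A(S,:)$, $C=A(:,S')$ and $U=C^\dagger AR^\dagger$. The argument of Sorensen and Embree \cite{SE}, with pseudoinverses in place of inverses, gives
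\begin{equation}\label{eq:SE}
\norm{A-CUR}\le\bigl(\eta(V,S)+\eta(W,S')\bigr)\,\sigma_{k+1}(A).
\end{equation}
Conversely, if $\eta(V,S)=\infty$ and $A=V\Sigma$ with $\Sigma$ invertible, then $A=A_k$ but $A\ne CUR$ for every $U$. A finite amplification factor is thus a minimal requirement for a relative error bound.

For DEIM, $\eta$ can be exponential in $k$ \cite{SE}. Strong rank-revealing methods give $\eta=O(\sqrt{mk})$ with $k$ indices \cite{GE,Dam}. Adaptive randomized pivoting \cite{CK} does so in expectation; it draws $S$ with probability $\det(V_S)^2$ \cite{Epp}.

With oversampling, the barrier method of Batson, Spielman and Srivastava \cite{BSS} selects $O(k)$ well-conditioned weighted rows. It leads to relative error decompositions with $O(k/\varepsilon)$ rows and columns \cite{BW}, and this number is necessary \cite{BDM}. We build on two randomized variants: the one-sided method of Chkifa and Dolbeault \cite{CD}, and the partial coloring method of Reis and Rothvoss \cite{RR}. Ercan \cite{Erc} has recently constructed unbiased sparsifiers with a convex order comparison to independent sampling, and Lemma~\ref{lem:color} below is a statement of a similar kind. The guarantees cited here concern the matrix given to the algorithm. We need guarantees for a matrix that the algorithm never sees.

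\subsection{Selection from a Rounded Basis}

Let $\fl$ denote entrywise rounding to nearest with $t\ge2$ significand bits, counting the implicit bit, and with no underflow. Put $u=2^{-t}\le1/4$. If $v_i^T$ and $\hat v_i^T$ are the rows of $V$ and $\Vhat=\fl(V)$, then
\begin{equation}\label{eq:model}
\norm{\hat v_i-v_i}\le u\norm{v_i}\qquad(1\le i\le m).
\end{equation}
A \emph{selector} is any rule, possibly randomized, that maps $(\Vhat,u)$ to a set $S$. It is judged by $\eta(V,S)$.

Our lower bounds use $\Vhat=\fl(V)$. They therefore apply to every algorithm that begins by converting $V$ to the working precision. Our upper bounds use only \eqref{eq:model} with $0<u\le1/4$, so the errors may be adversarial. They concern the precision of the data: the selector's own arithmetic, including the solution of convex programs, is taken to be exact. As in \cite{TC}, so is the computation of $U$.

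The norm of $\Vhat$ may be much larger than one. Our algorithms first repair this by solving a convex feasibility problem.

\begin{lemma}\label{lem:Z}
Assume \eqref{eq:model}. There is a matrix $Z\in\R^{m\times k}$, with rows $z_i^T$, such that
\begin{equation}\label{eq:Z}
\norm Z\le1,\qquad \norm{z_i-\hat v_i}\le\frac u{1-u}\norm{\hat v_i}\quad(1\le i\le m).
\end{equation}
For every such $Z$, the rows $e_i^T$ of $E=V-Z$ satisfy
\begin{equation}\label{eq:rows}
\norm{e_i}\le4u\min\{\norm{v_i},\norm{z_i}\},\qquad\text{and}\qquad\norm{v_i}\le2\norm{z_i}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\norm{\hat v_i}\ge(1-u)\norm{v_i}$, the matrix $V$ satisfies \eqref{eq:Z}. Also $u/(1-u)\le4u/3\le1/3$. Hence $\norm{v_i}$ and $\norm{z_i}$ both lie between $\frac23\norm{\hat v_i}$ and $\frac43\norm{\hat v_i}$, and $\norm{e_i}\le\frac83u\norm{\hat v_i}$.
\end{proof}

\subsection{Notation and Tools}

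We write $\norm\cdot$ for the 2-norm, $\norm\cdot_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\circ$ for the entrywise product. Logarithms without a subscript are natural. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The vectors $g,g'$ are independent standard Gaussian vectors. We use three known inequalities.

The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that, for a Lipschitz or polynomial map $f$ between Euclidean spaces and a convex function $\varphi$,
\begin{equation}\label{eq:MP}
\Ex\,\varphi\bigl(f(g)-\Ex f(g)\bigr)\le\Ex\,\varphi\Bigl(\frac\pi2\sum_jg_j'\,\partial_jf(g)\Bigr).
\end{equation}
For symmetric $k\times k$ matrices $M_j$, we have \cite[Theorem 4.1.1]{Tr15}
\begin{equation}\label{eq:NCK}
\Ex\Bigl\|\sum_jg_jM_j\Bigr\|\le\sqrt{2\log2k}\;\Bigl\|\sum_jM_j^2\Bigr\|^{1/2}.
\end{equation}
Finally, let $X_j$ be a finite adapted sequence of $k\times k$ matrices with $0\preceq X_j\preceq I/a$. Put $X=\sum_jX_j$ and $\bar X=\sum_j\Ex[X_j\mid\text{past}]$. The matrix Chernoff bound \cite[Theorem 3.1]{Tr11} gives
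\begin{equation}\label{eq:chernoff}
\begin{aligned}
\bar X\preceq I\text{ always}&\ \Longrightarrow\ \Prb\{\lambda_{\max}(X)\ge3\}\le ke^{-a},\\
\bar X\succeq I\text{ always}&\ \Longrightarrow\ \Prb\{\lambda_{\min}(X)\le\tfrac12\}\le ke^{-a/8}.
\end{aligned}
\end{equation}

\section{Lower Bounds on the Precision}\label{sec:lower}

We construct families of orthonormal matrices that all round to the same $\Vhat$ but need different rows. We use two elementary facts. If $n$ is a power of four, there is an orthogonal $n\times n$ Hadamard matrix with constant first column, and its entries $\pm n^{-1/2}$ are signed powers of two. If $x$ is a signed power of two and $|\delta|<u/2$, then $\fl(x(1+\delta))=x$.

The first construction hides rows that cannot be omitted.

\begin{theorem}\label{thm:low1}
Let $N=\lfloor uk/9\rfloor$ and $0\le r<N$. For every selector that returns at most $k+r$ indices, there is a matrix $V$ with $k$ orthonormal columns for which
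\[
\Prb\{\eta(V,S)<\infty\}\le e^{-u(N-r)/9}.
\]
In particular, every deterministic selector with this budget gives $\eta=\infty$ for some $V$.
\end{theorem}

\begin{proof}
Let $n$ be the least power of four with $b:=n-1>2/u$. Then $n\le8/u+4\le9/u$. Let $B\in\R^{n\times b}$ be the Hadamard matrix with its constant column removed, and let $f_i$ be the $i$th coordinate vector of $\R^n$. The vector $x_i=\sqrt{n/b}\,B^Tf_i$ is a unit vector with entries $\pm b^{-1/2}$. Define
\[
B^{(i)}=B(I-x_ix_i^T)+f_ix_i^T=B+(f_i-Bx_i)x_i^T.
\]
Its columns are orthonormal because $f_i^TB(I-x_ix_i^T)=0$. Since $Bx_i=\sqrt{n/b}\,(f_i-\mathbf 1/n)$, each entry of $f_i-Bx_i$ has modulus at most $(nb)^{-1/2}$. So each entry of $B$ is changed by a relative amount at most $1/b<u/2$, and $\fl(B^{(i)})=B$. Moreover $B^{(i)}x_i=f_i$, so every set of rows of $B^{(i)}$ that omits row $i$ is rank deficient.

Take $V=\diag(B^{(i_1)},\dots,B^{(i_N)},I_{k-Nb})$ with independent uniform $i_1,\dots,i_N$. Then $\Vhat$ is fixed, so $S$ is independent of these indices. The matrix $V$ has $k+N$ rows, and $S$ omits at least $N-r$ of them. For $V_S$ to have rank $k$, the omitted rows must lie in distinct blocks $B^{(i_l)}$ and must differ from the rows $i_l$. This has probability at most $(1-1/n)^{N-r}\le e^{-u(N-r)/9}$. The same bound then holds for some fixed choice of the indices.
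\end{proof}

The second construction hides $d$ entire directions. A selector can find them only by chance, as in the coupon collector's problem.

\begin{theorem}\label{thm:low2}
\leavevmode
\begin{enumerate}
\item[(i)] Let $d=\lfloor u^2k/20\rfloor\ge2$ and $0\le r\le\frac18d\log d$. For every selector that returns at most $k+r$ indices, there is a $V$ with $\Prb\{\eta(V,S)<\infty\}\le55/\sqrt d$.
\item[(ii)] Let $u^2k\ge36$. For every $s$ and every deterministic selector that returns at most $s$ indices, there is a $V$ with $\eta(V,S)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p$ be the power of four with $k/4<p\le k$, so that $d\le u^2p/5$. Let $h_1,\dots,h_p$ be the columns of the Hadamard matrix of order $p$, and let $n$ be a large power of four. For each $j=d+1,\dots,p$, form a \emph{group} of $n$ rows, divided into pairs. Give each pair an independent uniform color $c\in\{1,\dots,d\}$, and let $\nu_c$ be the total number of rows of color $c$.

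We have $\Ex\nu_c=n(p-d)/d\ge n(5/u^2-1)$. Hence the event $\mathcal G$ that all $\nu_c>4n/u^2$ has probability tending to one as $n\to\infty$. On $\mathcal G$, let the two rows of a pair with group $j$ and color $c$ be
\[
h_j^T/\sqrt n\;\pm\;h_c^T/\sqrt{\nu_c}.
\]
The cross terms in the Gram matrix cancel within each pair, so the columns are orthonormal. Let $V$ be the direct sum of this matrix and $I_{k-p}$. Since $\sqrt{n/\nu_c}<u/2$, every row of group $j$ rounds to $h_j^T/\sqrt n$. Let $S$ be the output of the selector on this fixed rounded matrix. It is independent of the colors.

If $V_S$ has rank $k$, then $S$ contains all $k-p$ identity rows and meets all $p-d$ groups. This accounts for $k-d$ indices and leaves at most $r+d$. Let $S_2$ be the set of selected rows that share their group with another selected row. Then $|S_2|\le2(r+d)$.

Suppose that a color $c$ does not occur in $S_2$. Every selected row of color $c$ is then the only selected row of its group. So we can choose numbers $\gamma_j$, one for each group, such that $h_c+\sum_{j>d}\gamma_jh_j$ is orthogonal to all selected rows. Full rank therefore requires every color to occur in $S_2$.

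Fix $S$, and let $S_2$ meet $q\le2(r+d)$ pairs. The number $X$ of colors missing from $S_2$ has mean $d(1-1/d)^q\ge de^{-2q/d}\ge e^{-4}\sqrt d$. Its variance is at most its mean, since $(1-2/d)^q\le(1-1/d)^{2q}$. Chebyshev's inequality gives $\Prb\{X=0\}\le e^4/\sqrt d$. For large $n$, the success probability conditional on $\mathcal G$ is therefore at most $55/\sqrt d$. The same bound holds for some fixed coloring in $\mathcal G$.

(ii) Use the same rounded matrix with $d=1$ and $n(p-1)\ge4s$. The set $S$ is now fixed. Add $\pm h_1^T/\sqrt\nu$ only to the pairs that $S$ does not meet, where $\nu\ge n(p-1)/2$ is the number of rows in those pairs. Since $p>9/u^2$, we have $\nu>4n/u^2$. The resulting $V$ is orthonormal and has the prescribed rounding, and $h_1$ is orthogonal to all selected rows.
\end{proof}

\section{Selecting $O(k)$ Indices from a Rounded Basis}\label{sec:main}

We seek sparse weights $w_i\ge0$ with $\sum_iw_iv_iv_i^T\approx I$. The known part $\sum_iw_iz_iz_i^T$ can be controlled by a barrier. The unknown remainder must be controlled by randomness. We first construct a weight update that does both, and then bound the remainder.

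\subsection{A Partial Coloring Dominated by a Gaussian}

Reis and Rothvoss \cite{RR} project a Gaussian vector onto the set of points of a cube that satisfy a spectral constraint. We replace their constraint by a barrier, which allows a short analysis. Given $c_1,\dots,c_n\in\R^k$ and $\rho>0$, put $X(x)=\sum_ix_ic_ic_i^T$ and $\mu=n/(8k)$. Define
\[
\Psi(x)=-\mu\log\det\bigl(I-X(x)^2/\rho^2\bigr)
\]
if $\norm{X(x)}<\rho$, and $\Psi(x)=\infty$ otherwise. Let
\begin{equation}\label{eq:xi}
\xi=\xi(g)=\operatorname*{arg\,min}_{x\in[-1,1]^n}\ \tfrac12\norm{x-g}^2+\Psi(x).
\end{equation}

\begin{lemma}\label{lem:color}
Suppose that $\sum_ic_ic_i^T\preceq2I$. Then:
\begin{enumerate}
\item[(i)] $\norm{X(\xi)}<\rho$ always, and $\Ex\xi=0$;
\item[(ii)] $\Ex\varphi(\xi)\le\Ex\varphi(\frac\pi2g)$ for every convex $\varphi$;
\item[(iii)] $\Ex\,\#\{i:\xi_i=-1\}\ge n/20-5k/(2\rho^2)$.
\end{enumerate}
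\end{lemma}

\begin{proof}
The map $g\mapsto\xi(g)$ is the proximal map of an even closed convex function. It is therefore odd and 1-Lipschitz, and its values lie in the domain of $\Psi$. This gives (i). Its Jacobian $J$ exists almost everywhere, and $\norm J\le1$. Given $g$, the vector $Jg'$ becomes a standard Gaussian vector when an independent centered Gaussian vector with covariance $I-JJ^T$ is added. So (ii) follows from \eqref{eq:MP} and Jensen's inequality.

For (iii), put $Y_\pm=(\rho I\mp X(\xi))^{-1}$, $Y=Y_++Y_-$ and $H=\nabla^2\Psi(\xi)\succeq0$. Differentiation gives
\[
\langle\nabla\Psi(\xi),\xi\rangle=\mu(\rho\tr Y-2k),\qquad
H_{ii}=\mu\sum_\pm(c_i^TY_\pm c_i)^2\le\mu(c_i^TYc_i)^2 .
\]
The optimality condition in the direction from $\xi$ to $0$ reads $\langle\nabla\Psi(\xi),\xi\rangle\le\langle g-\xi,\xi\rangle$. The right side is at most $\norm g^2/4$. Hence $\Ex\tr Y\le4k/\rho$.

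Let $F=\{i:|\xi_i|<1\}$, and consider a point $g$ at which $J$ exists. For $i\notin F$, the function $\xi_i$ has an extremum at $g$, so row $i$ of $J$ vanishes. For $i\in F$, the equation $\xi_i+\partial_i\Psi(\xi)=g_i$ holds near $g$. Differentiating it gives $J_{FF}=(I+H_{FF})^{-1}$. Therefore
\[
\tr J\ge\sum_{i\in F}\frac1{1+H_{ii}}\ge|F|-\frac12\sum_i\sqrt{H_{ii}}\ge|F|-\sqrt\mu\,\tr Y .
\]
Gaussian integration by parts gives $\Ex\tr J=\Ex\langle g,\xi\rangle\le n\sqrt{2/\pi}\le4n/5$. Thus $\Ex|F|\le4n/5+\sqrt{2nk}/\rho$. Since $\xi$ is odd,
\[
\Ex\,\#\{i:\xi_i=-1\}=\frac{n-\Ex|F|}2\ge\frac n{10}-\frac{\sqrt{nk/2}}\rho\ge\frac n{20}-\frac{5k}{2\rho^2},
\]
where the last step is the arithmetic--geometric mean inequality.
\end{proof}

\subsection{A Bound for the Unknown Remainder}

The remainder is a random sum of terms $a_ib_i^T$ in which only $a_i$ carries a factor $u$. A direct use of \eqref{eq:NCK} would multiply the whole bound by $\sqrt{\log k}$. We need the logarithm to multiply only the term that is small. The general inequalities of \cite{BBH} give such a bound with $(\log k)^{3/2}$, but the sharp threshold requires the exponent $1/2$.

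\begin{lemma}\label{lem:gauss}
Let $\mathcal A,\mathcal B\in\R^{n\times k}$ have rows $a_i^T,b_i^T$ with $\norm{a_i}\le\alpha$ and $\norm{b_i}\le\beta$. Then
\[
\Ex\Bigl\|\sum_ig_ia_ib_i^T\Bigr\|\le\sqrt2\,\beta\norm{\mathcal A}+8\,\alpha\norm{\mathcal B}\sqrt{\log2k}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\alpha=\norm{\mathcal B}=1$. Put $P=\mathcal B\mathcal B^T\preceq I$, $X=\sum_ig_ia_ib_i^T$ and $y_i=Xb_i=\sum_jg_jP_{ij}a_j$. Define
\[
F=XX^T,\qquad T=\sum_i\norm{y_i}^2a_ia_i^T,\qquad H=F+T.
\]
We will show that $H$ bounds its own derivatives, in the sense of \eqref{eq:self} below.

First, $\Ex F=\sum_i\norm{b_i}^2a_ia_i^T$ and $\Ex\norm{y_i}^2\le\sum_jP_{ij}^2\le P_{ii}\le\beta^2$. Hence $\norm{\Ex H}\le2\beta^2\norm{\mathcal A}^2$.

Next, $\partial_jF=a_jy_j^T+y_ja_j^T$. We have $(M+M^T)^2\preceq2MM^T+2M^TM$ for every square $M$, and $\sum_jy_jy_j^T=X\mathcal B^T\mathcal BX^T\preceq F$. It follows that
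\[
\sum_j(\partial_jF)^2\preceq2T+2F.
\]

Now let $J_{ij}=\partial_j\norm{y_i}^2=2P_{ij}\langle y_i,a_j\rangle$. For $x\in\R^n$,
\[
\norm{J^Tx}^2\le4\sum_j\Bigl\|\sum_iP_{ij}x_iy_i\Bigr\|^2\le4\sum_ix_i^2\norm{y_i}^2,
\]
so $JJ^T\preceq4\diag(\norm{y_i}^2)$. By the Schur product theorem,
\[
\sum_j(\partial_jT)^2=\mathcal A^T\bigl[(JJ^T)\circ(\mathcal A\mathcal A^T)\bigr]\mathcal A
\preceq4\,\mathcal A^T\diag\bigl(\norm{y_i}^2\norm{a_i}^2\bigr)\mathcal A\preceq4T.
\]
Combining the two derivative bounds gives
\begin{equation}\label{eq:self}
\sum_j(\partial_jH)^2\preceq2(2T+2F)+8T\preceq12H.
\end{equation}

Let $h=\Ex\norm H$. Apply \eqref{eq:MP} to $H$, and then \eqref{eq:NCK} conditionally on $g$. With \eqref{eq:self}, this gives
\[
h\le2\beta^2\norm{\mathcal A}^2+\tfrac\pi2\sqrt{24\,h\log2k}.
\]
Hence $\Ex\norm X\le\sqrt h\le\sqrt2\,\beta\norm{\mathcal A}+8\sqrt{\log2k}$.
\end{proof}

\subsection{The Selection Algorithm}

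Algorithm~\ref{alg:main} applies the update repeatedly, to those rows whose weights are not too large.

\begin{algorithm}
\caption{Selection of at most $s$ rows from a rounded basis}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $Z$ satisfying \eqref{eq:Z}
\Repeat
\State $w\gets(1,\dots,1)$, \ $N\gets m$
\While{$N>s/2$}
\State $L\gets\{i:\ 0<w_i\le8m/N,\ \ w_i\norm{z_i}^2\le16k/N\}$
\State Draw $\xi$ by \eqref{eq:xi} for the vectors $\sqrt{w_i}\,z_i$, $i\in L$, with $\rho=\sqrt{200k/N}$
\State $w_i\gets w_i(1+\xi_i)$ for $i\in L$, \ $N\gets39N/40$
\EndWhile
\Until{$S=\{i:w_i>0\}$ has at most $s$ elements}
\State \Return $S$ and $D=\diag(w)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Assume \eqref{eq:model} and $Kk(1+u^2\log2k)\le s\le m$. Then Algorithm~\ref{alg:main} makes at most two attempts on average, and its output satisfies $D\preceq(32m/s)I$ and
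\begin{align}
\Ex\norm{V^TDV-I}&\lesssim\sqrt{k(1+u^2\log2k)/s},\label{eq:embed}\\
\Ex\norm{V^T(D-I)G}_F^2&\lesssim(k/s)\norm G_F^2\label{eq:amm}
\end{align}
for every fixed matrix $G$ with $m$ rows. With probability at least $0.99$, we have $V^TDV\succeq I/2$ and $\eta(V,S)\le8\sqrt{m/s}$.
\end{theorem}

\begin{proof}
We first analyze a single attempt. Let $D_j,N_j,L_j,\rho_j$ be the values at the start of round $j$, and put $\delta_j=\sqrt{k/N_j}$. The $N_j$ decrease geometrically and exceed $s/2$ in every round, so
\[
\sum_j\delta_j\lesssim\sqrt{k/s},\qquad\sum_j\delta_j^2\lesssim k/s .
\]
For large $K$ we have $\sum_j\rho_j\le1$. Round $j$ changes $Z^TDZ$ by less than $\rho_j$ in norm, so $Z^TD_jZ\preceq2I$ throughout. Thus Lemma~\ref{lem:color} applies in every round, and the weights form a nonnegative martingale with mean one. An updated weight is at most $16m/N_j\le32m/s$.

\emph{Number of rows.} Let $n_j$ be the number of positive weights. Since $\sum_iw_i\norm{z_i}^2\le2k$, at most $N_j/8$ indices have $w_i\norm{z_i}^2>16k/N_j$. Since $\Ex\sum_iw_i=m$, on average at most $N_j/8$ indices have $w_i>8m/N_j$. So $\Ex|L_j|\ge\Ex n_j-N_j/4$, and Lemma~\ref{lem:color}(iii) gives
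\[
\Ex n_{j+1}\le\Ex n_j-\frac{\Ex|L_j|}{20}+\frac{N_j}{80}\le\frac{19}{20}\Ex n_j+\frac{N_j}{40}.
\]
By induction, $\Ex n_j\le N_j$. The final support has expected size at most $s/2$, so the attempt is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expectation of a nonnegative variable. It therefore suffices to prove \eqref{eq:embed} and \eqref{eq:amm} for a single attempt.

\emph{Proof of \eqref{eq:embed}.} Let $\Delta_j=\norm{V^TD_jV-I}$, and condition on the rounds before $j$. For $i\in L_j$ put $a_i=\sqrt{w_i}\,e_i$ and $b_i=\sqrt{w_i}\,(v_i+z_i)$. The symmetric part of $a_ib_i^T$ is $w_i(v_iv_i^T-z_iz_i^T)$. Hence
\[
\Delta_{j+1}\le\Delta_j+\rho_j+\Bigl\|\sum_{i\in L_j}\xi_ia_ib_i^T\Bigr\| .
\]
By \eqref{eq:rows} and the definition of $L_j$, we have $\norm{a_i}\le16u\delta_j$ and $\norm{b_i}\le12\delta_j$. The matrices with these rows have norm at most
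\[
\norm{D_j^{1/2}V}+\norm{D_j^{1/2}Z}\le3\sqrt{1+\Delta_j}.
\]
Lemmas~\ref{lem:color}(ii) and~\ref{lem:gauss}, followed by Jensen's inequality, now give
\[
\Ex\Delta_{j+1}\le\Ex\Delta_j+\epsilon_j\sqrt{1+\Ex\Delta_j},\qquad\text{where }\epsilon_j\lesssim\delta_j\bigl(1+u\sqrt{\log2k}\bigr).
\]
So $\sqrt{1+\Ex\Delta_j}$ starts at one and grows by at most $\epsilon_j/2$ in round $j$. Since $\sum_j\epsilon_j\lesssim\sqrt{k(1+u^2\log2k)/s}\le1$, we obtain \eqref{eq:embed}.

\emph{Proof of \eqref{eq:amm}.} Let $G_i$ be row $i$ of $G$. The martingale $V^T(D_j-I)G$ has increments $\sum_{i\in L_j}\xi_iw_iv_iG_i$. By Lemma~\ref{lem:color}(ii), the conditional mean square Frobenius norm of an increment is at most
\[
\frac{\pi^2}4\sum_{i\in L_j}w_i^2\norm{v_i}^2\norm{G_i}^2\lesssim\delta_j^2\sum_iw_i\norm{G_i}^2 .
\]
Take expectations, use $\Ex w_i=1$, and sum over $j$.

Finally, the constant in \eqref{eq:embed} does not depend on $K$. For large $K$, Markov's inequality gives $V^TDV\succeq I/2$ with probability at least $0.99$. On this event $V_S^TV_S\succeq\frac s{32m}V^TDV\succeq\frac s{64m}I$.
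\end{proof}

\begin{corollary}\label{cor:cur}
Let $\operatorname{rank}A\ge k$ and $A_k=V\Sigma W^T$. Choose $s$ rows and $s$ columns by applying Algorithm~\ref{alg:main} to copies of $V$ and $W$ satisfying \eqref{eq:model}, where $Kk(1+u^2\log2k)\le s\le\min\{m,n\}$. Let $U=C^\dagger AR^\dagger$. With probability at least $0.9$,
\[
\norm{A-CUR}\le8\,\frac{\sqrt m+\sqrt n}{\sqrt s}\,\sigma_{k+1}(A),\qquad
\norm{A-CUR}_F^2\le\bigl(1+O(k/s)\bigr)\norm{A-A_k}_F^2 .
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:SE}. For the second, let $G=A-A_k$, so that $V^TG=0$ and $GW=0$. Put
\[
P_C=CC^\dagger,\quad P_R=R^\dagger R,\quad X=\Sigma W^T(I-P_R),\quad Y=(I-P_C)V\Sigma.
\]
Suppose that $V^TDV\succeq I/2$. The rows of
\[
(V^TDV)^{-1}V^TDA=\Sigma W^T+(V^TDV)^{-1}V^T(D-I)G
\]
lie in the row space of $R$, so $\norm X_F\le2\norm{V^T(D-I)G}_F$. The same argument applies to $Y$. By \eqref{eq:amm} and Markov's inequality, with probability at least $0.9$ the first bound holds and $\norm X_F^2+\norm Y_F^2\lesssim(k/s)\norm G_F^2$.

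The map $M\mapsto P_CMP_R$ is an orthogonal projection in the Frobenius inner product, and it sends $A$ to $CUR$. Hence
\[
\norm{A-CUR}_F\le\norm{A-P_CA_kP_R}_F=\norm{G+YW^T+P_CVX}_F .
\]
The term $YW^T$ is orthogonal to the other two. Also $P_CV=V-Y\Sigma^{-1}$ and $\norm G\norm{\Sigma^{-1}}\le1$, so $|\langle G,P_CVX\rangle|\le\norm X_F\norm Y_F$. Therefore $\norm{A-CUR}_F^2\le\norm G_F^2+(\norm X_F+\norm Y_F)^2$.
\end{proof}

\begin{remark}
For $0<\varepsilon\le1$, the corollary gives relative error $1+\varepsilon$ with $O(k/\varepsilon+u^2k\log k)$ rows and columns. The first term is necessary even with exact data \cite{BDM}. The second matters only when $u^2\log k\ge1$. In that case $\log(u^2k)$ is of order $\log k$, and Theorem~\ref{thm:low2}(i) shows that the term is necessary for any finite relative error. The order $\sqrt{m/s}$ of the amplification factor is also optimal: if the rows of $V$ have equal norms, then $\sigma_k(V_S)^2\le\norm{V_S}_F^2/k\le s/m$.
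\end{remark}

\section{Selection with Little or No Oversampling}\label{sec:small}

\subsection{Exactly $k$ Indices}

With $k$ indices, an existing algorithm matches Theorem~\ref{thm:low1}. It is adaptive randomized pivoting \cite{CK,Epp}, applied after orthonormalizing $\Vhat$.

\begin{lemma}\label{lem:arp}
Assume \eqref{eq:model} and $u\sqrt k<1$. Let $Q$ be an orthonormal basis for the range of $\Vhat$, and draw a set $S$ of size $k$ with probability $\det(Q_S)^2$. For every $\delta>0$, with probability at least $1-\delta-u\sqrt k$,
\[
\eta(V,S)^2\le k(m-k+1)/\delta .
\]
\end{lemma}

\begin{proof}
Since $\norm{\Vhat-V}_F\le u\sqrt k<1$, the matrix $\Vhat$ has rank $k$. By the Cauchy--Binet formula, $a=(\det Q_S)_S$ and $b=(\det V_S)_S$ are unit vectors with inner product $\det(Q^TV)$. Let $\theta_j$ be the principal angles between the two ranges. The total variation distance between the laws $(a_S^2)$ and $(b_S^2)$ is at most
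\[
\tfrac12\norm{a-b}\norm{a+b}=\Bigl(1-\prod_j\cos^2\theta_j\Bigr)^{1/2}\le\Bigl(\sum_j\sin^2\theta_j\Bigr)^{1/2}=\norm{(I-QQ^T)V}_F\le u\sqrt k .
\]
For invertible $V_S$, the number $\det(V_S)^2\norm{V_S^{-1}}_F^2$ is the sum of $\det(V_TV_T^T)$ over the subsets $T\subset S$ of size $k-1$. Each $T$ lies in $m-k+1$ sets $S$, and $\sum_T\det(V_TV_T^T)=k$. Under the law $(b_S^2)$ we thus have the known bound $\Ex\norm{V_S^{-1}}_F^2\le k(m-k+1)$. Markov's inequality completes the proof.
\end{proof}

\subsection{A Small Fraction of Extra Indices}

Theorem~\ref{thm:main} uses a large multiple of $k$ indices. We now show that the $\log\log k$ threshold holds for any multiple greater than one. The algorithm has two stages. The first handles every direction in which $Z$ is accurate. The remaining directions turn out to be spread over many rows, and the second stage finds them by independent sampling.

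The first stage is a form of the randomized barrier method of \cite{CD}. It relies on the following fact \cite[Lemma 3.4 and Claim 3.6]{BSS}. Let $\sum_iq_iq_i^T=I$ and $0<\delta<1$. Suppose that $M\succ lI$ and $\Phi_l(M):=\tr(M-lI)^{-1}\le1$. With $l'=l+\delta$, put
\begin{equation}\label{eq:score}
\mathcal L_i=\frac{q_i^T(M-l'I)^{-2}q_i}{\Phi_{l'}(M)-\Phi_l(M)}-q_i^T(M-l'I)^{-1}q_i .
\end{equation}
Then $\sum_i\mathcal L_i\ge1/\delta-1$. If $\mathcal L_i>0$, then $M'=M+q_iq_i^T/\mathcal L_i$ satisfies $M'\succ l'I$ and $\Phi_{l'}(M')\le1$.

\begin{algorithm}
\caption{Selection of at most $(1+4\kappa)k$ rows, where $0<\kappa\le1$ and $\kappa k$ is an integer}\label{alg:small}
\begin{algorithmic}[1]
\State Compute $Z$ satisfying \eqref{eq:Z}, and set $\pi_i=\frac12\bigl(\norm{z_i}^2/\norm Z_F^2+1/m\bigr)$
\State Choose an orthonormal $Q\in\R^{m\times k}$, with rows $q_i^T$, whose range contains that of $Z$
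\State $M\gets0$, \ $l\gets-k$, \ $\delta\gets1/(1+\kappa)$
\For{$j=1,\dots,(1+3\kappa)k$}
\State Among the $i$ with $\mathcal L_i\ge\kappa\pi_i/2$, draw one with probability proportional to $\mathcal L_i$
\State $M\gets M+q_iq_i^T/\mathcal L_i$, \ $l\gets l+\delta$
\EndFor
\State Draw $\kappa k$ further indices independently from $\pi$
\State \Return the set $S$ of all indices drawn
\end{algorithmic}
\end{algorithm}

For the analysis, give each draw in the first stage the weight $1/(\kappa k\mathcal L_i)$, and each draw in the second stage the weight $1/(\kappa k\pi_i)$. Let $D_1$ and $D_2$ be the diagonal matrices of accumulated weights. Put
\[
\ell=\log40k,\qquad\gamma=\frac\kappa{24},\qquad\beta=\frac\kappa{64\ell},\qquad\Lambda=\frac{32}{\gamma^2\beta}=O(\kappa^{-3}\log2k).
\]
By Lemma~\ref{lem:Z}, we have $\pi_i\ge\norm{z_i}^2/(2k)\ge\norm{v_i}^2/(8k)$. Also $\pi_i\ge1/(2m)$.

\begin{lemma}\label{lem:stage1}
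We always have $D_1\preceq16m\kappa^{-2}I$. If $u\sqrt\ell\le\kappa/60$, then with probability at least $39/40$ the matrix $M_1=V^TD_1V$ has the following property:
\begin{equation}\label{eq:stage1}
\norm x=1\ \text{ and }\ x^TM_1x\le\tfrac14\quad\Longrightarrow\quad\norm{Ex}\ge\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The scores \eqref{eq:score} sum to at least $\kappa$, so the admissible scores sum to at least $\kappa/2$. The final barrier is $l=2\kappa k/(1+\kappa)\ge\kappa k$. Hence $Q^TD_1Q\succeq I$, which implies $Z^TD_1Z\succeq Z^TZ$.

There are at most $4k$ draws. A draw of index $i$ has weight $\omega\le2/(\kappa^2k\pi_i)$, which gives the bound on $D_1$. Using \eqref{eq:rows}, we also have
\[
\omega\norm{e_i}^2\le\frac{64u^2}{\kappa^2},\qquad\Ex[\omega e_ie_i^T\mid\text{past}]\preceq\frac2{\kappa^2k}E^TE .
\]
Let $\Gamma=E^TE+8u^2\ell I$. The matrices $(\kappa^2\omega/8)\,\Gamma^{-1/2}e_ie_i^T\Gamma^{-1/2}$ have norm at most $1/\ell$, and their conditional means sum to at most $I$. By \eqref{eq:chernoff}, $E^TD_1E\preceq24\kappa^{-2}\Gamma$ with probability at least $39/40$. On this event, every unit vector $x$ satisfies
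\[
\norm{D_1^{1/2}Vx}\ge\norm{Zx}-\norm{D_1^{1/2}Ex}\ge1-\norm{Ex}-\frac5\kappa\bigl(\norm{Ex}+3u\sqrt\ell\bigr)\ge\frac34-\frac6\kappa\norm{Ex}.
\]
This proves \eqref{eq:stage1}.
\end{proof}

To analyze the second stage, we scale down the rows that are too influential for sparse sampling. This device is due to Cohen et al.\ \cite{CLM}. The work lies in showing that the scaled rows still cover every direction missed by the first stage.

\begin{lemma}\label{lem:stage2}
Let $M_1\succeq0$ satisfy \eqref{eq:stage1}, and let $\lambda_0>0$. Suppose that $512u^2/(\gamma^4\beta)\le q<1$, and put $p=1+\lfloor\log k/\log(1/q)\rfloor$. Then there are $\theta_i\in[0,1]$ such that $B=\lambda_0I+M_1+\sum_i\theta_iv_iv_i^T$ satisfies
\[
\theta_i\,v_i^TB^{-1}v_i\le\beta\norm{v_i}^2\quad(1\le i\le m),\qquad B\succeq\Lambda^{-p}I .
\]
\end{lemma}

\begin{proof}
We may ignore zero rows. Since $B$ is positive definite for every $\theta\in[0,1]^m$, Brouwer's theorem gives a solution of
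\[
\theta_i=\min\bigl\{1,\ \beta\norm{v_i}^2/(v_i^TB^{-1}v_i)\bigr\}\qquad(1\le i\le m).
\]
This gives the first claim. Let $\nu(\lambda)$ be the number of eigenvalues of $B$ that are at most $\lambda$. We show that
\begin{equation}\label{eq:count}
\nu(\lambda)\le q\,\nu(\Lambda\lambda)\qquad\text{for }0<\lambda\le\gamma^2/16 .
\end{equation}
Since $\Lambda^{-1}\le\gamma^2/16$, iteration then gives $\nu(\Lambda^{-p})\le q^pk<1$, which is the second claim.

Put $\tau=16\lambda/\gamma^2\le1$, $H=\{i:\theta_i<\tau\}$ and $h=\sum_{i\in H}\norm{v_i}^2$. We bound $h$ from above and from below.

For $i\in H$ we have $\theta_iv_i^TB^{-1}v_i=\beta\norm{v_i}^2$. The eigenvalues of $B$ above $\Lambda\lambda=2\tau/\beta$ contribute at most half of this. Let $\Pi$ be the spectral projector for the other eigenvalues. Then
\begin{equation}\label{eq:hup}
\frac{\beta h}2\le\tr\Bigl(\Pi B^{-1}\sum_i\theta_iv_iv_i^T\Bigr)\le\tr\Pi=\nu(\Lambda\lambda).
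\end{equation}

Now let $j=\nu(\lambda)$, and let $Y\in\R^{k\times j}$ contain orthonormal eigenvectors for the eigenvalues at most $\lambda$. Since $M_1\preceq B$, property \eqref{eq:stage1} gives $\norm{EY}_F^2\ge\gamma^2j$. Since $\norm Z\le1$, we have $\norm{(V-E)Y}_F\le\norm{VY}_F$, that is,
\[
\norm{EY}_F^2\le2\langle VY,EY\rangle .
\]
By \eqref{eq:rows}, the rows in $H$ contribute at most $4u\sqrt{jh}$ to this inner product. For the other rows,
\[
\sum_{i\notin H}\norm{Y^Tv_i}^2\le\frac{\tr(Y^TBY)}\tau\le\frac{\gamma^2j}{16}\le\frac{\norm{EY}_F^2}{16},
\]
so they contribute at most $\norm{EY}_F^2/4$. It follows that $\gamma^2j\le\norm{EY}_F^2\le16u\sqrt{jh}$, and hence $j\le256u^2h/\gamma^4$. Together with \eqref{eq:hup}, this proves \eqref{eq:count}.
\end{proof}

\begin{theorem}\label{thm:small}
There is an absolute constant $c_0>0$ with the following property. Assume \eqref{eq:model}, let $0<q\le1/2$, and suppose that $u^2\log2k\le c_0q\kappa^5$. With probability at least $0.95$, the output of Algorithm~\ref{alg:small} satisfies
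\[
\eta(V,S)^2\le72\,m\,\kappa^{-2}\Lambda^{1+\log k/\log(1/q)} .
\]
\end{theorem}

\begin{proof}
For small $c_0$, the conditions on $u$ in Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} hold. Condition on a first stage that satisfies \eqref{eq:stage1}, and apply Lemma~\ref{lem:stage2} with $\lambda_0=\Lambda^{-p}/4$. To a draw of index $i$ in the second stage, associate the matrix
\[
\frac{\theta_i}{\kappa k\pi_i}B^{-1/2}v_iv_i^TB^{-1/2}.
\]
Its norm is at most $8\beta/\kappa=1/(8\ell)$. Add the fixed matrix $B^{-1/2}(\lambda_0I+M_1)B^{-1/2}$, divided into equal pieces that obey the same norm bound. The means of all these matrices sum to $I$. By \eqref{eq:chernoff} and $\theta_i\le1$, with probability at least $39/40$,
\[
\lambda_0I+V^T(D_1+D_2)V\succeq B/2\succeq2\lambda_0I .
\]
The matrix $D_1+D_2$ is supported on $S$, and its entries are at most $16m\kappa^{-2}+2m\le18m\kappa^{-2}$. Hence $\sigma_k(V_S)^2\ge\lambda_0\kappa^2/(18m)$.
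\end{proof}

\begin{remark}
Fix $\kappa$. The choice $q=1/2$ needs $\frac12\log_2\log k+O(1)$ bits and gives $\eta\le\sqrt m\,k^{O(\log\log k)}$. The choice $q=1/\Lambda$ needs $\log_2\log k+O(1)$ bits and gives $\eta=O(\sqrt{mk\log k})$. In this remark the constants depend on $\kappa$.
\end{remark}

\section{Application to Precision Selection}\label{sec:prec}

Define $t^*(k,r)$ as the least $t\ge2$ for which some selector with at most $k+r$ indices achieves $\Prb\{\eta(V,S)<\infty\}\ge1/2$ from $\fl(V)$, for every $m$ and every orthonormal $V\in\R^{m\times k}$. We use this weak notion of success to make the lower bounds as strong as possible. The upper bounds come with the estimates on $\eta$ proved above.

\begin{theorem}\label{thm:bits}
Let $k\ge16$.
\begin{enumerate}
\item[(a)] If $0\le r\le\sqrt k$, then $t^*(k,r)=\frac12\log_2k+O(1)$.
\item[(b)] If $\sqrt k\le r\le k$, then
\[
\max\Bigl\{\tfrac12\log_2\frac{k\log k}r,\ \log_2\frac kr\Bigr\}-O(1)\ \le\ t^*(k,r)\ \le\ \tfrac12\log_2\frac{k\log k}r+2\log_2\frac kr+O(1).
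\]
\item[(c)] If $k\le r\le k\log k$, then $t^*(k,r)=\frac12\log_2\dfrac{k\log k}r+O(1)$.
\item[(d)] A deterministic selector needs at least $\log_2k-O(1)$ bits if $r=0$, and at least $\frac12\log_2k-O(1)$ bits for every $r$.
\end{enumerate}
In particular, for $ck$ indices with fixed $c>1$, the threshold is $\frac12\log_2\log k$ up to an additive constant depending only on $c$.
\end{theorem}

\begin{proof}
We begin with the lower bounds. Suppose that a selector succeeds with probability at least $1/2$. If $u^2k$ exceeds a large constant and $r\le uk/36$, then Theorem~\ref{thm:low1} bounds its success probability by $e^{-u^2k/324}<1/2$. Therefore
\[
u\lesssim\max\{k^{-1/2},\ r/k\}.
\]
This gives the lower bound in (a) and the term $\log_2(k/r)$ in (b).

Next, put $x=u^2k$. By Theorem~\ref{thm:low2}(i), either $x\lesssim1$ or $x\log x\lesssim r$. If $r\ge\sqrt k$, then considering the cases $x\le k^{1/4}$ and $x>k^{1/4}$ shows that $x\lesssim r/\log k$. This gives the remaining lower bounds in (b) and (c). Part (d) follows from Theorems~\ref{thm:low1} and~\ref{thm:low2}(ii).

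For the upper bounds we may assume $m>k+r$, since otherwise all rows can be returned. For (a), use Lemma~\ref{lem:arp} with $u\sqrt k\le1/4$ and $\delta=1/4$. For (b), use Theorem~\ref{thm:small} with $q=1/2$ and $\kappa=\lfloor r/4\rfloor/k\ge r/(8k)$. For (c) with $r\le2Kk$, use (b) with $r=k$. For $r>2Kk$, Theorem~\ref{thm:main} applies with $s=k+r$ as soon as $u^2\log2k\le r/(2Kk)$.
\end{proof}

\begin{remark}
Thanasis and Carson \cite{TC} suggest heuristically that $u$ of order $1/k$ is adequate for DEIM when the growth factor is moderate. By part (d), no deterministic rule with $k$ indices can tolerate a larger order in the worst case. A single block from the proof of Theorem~\ref{thm:low1} defeats every such rule once $k\ge63$ in the 8-bit format used in \cite{TC} ($t=3$), once $k\ge1023$ in bfloat16 ($t=8$), and once $k\ge16383$ in fp16 ($t=11$). Randomization raises the tolerable order of $u$ to $k^{-1/2}$. Randomization with proportional oversampling raises it to $(\log k)^{-1/2}$.
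\end{remark}

\section{Conclusion}\label{sec:concl}

The precision to which singular vectors must be known for index selection depends only on the rank and on the number of indices. It is $\frac12\log_2k+O(1)$ bits without oversampling, and $\frac12\log_2\log k+O(1)$ bits with proportional oversampling. Rounding changes the optimal size of a relative error CUR decomposition from $\Theta(k/\varepsilon)$ to $\Theta(k/\varepsilon+u^2k\log k)$, and it places no floor on the attainable error.

Several questions remain. For $\sqrt k\ll r\ll k$, the bounds in Theorem~\ref{thm:bits}(b) can differ by a factor of up to three. Our constants are large, so the algorithms establish the thresholds but are not proposed for practical use as they stand, and we have not tested them numerically. Finally, our upper bounds do not account for rounding errors inside the selector. It would be useful to attain them with a simple pivoting rule that also admits a floating point analysis.

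\end{document}
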